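# Kernel Regression on Simulated Paths of Elliptic Diffusions: A Half-Variance Law and a Cube-Root Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A posterior mean can be approximated by simulating parameters and data, and averaging the parameters whose data lie closest to the observations. The usual justification is that the approximation becomes exact as the bandwidth tends to zero. This paper finds the actual limit when the data are $n$ observations of an Itô process on a fixed interval, paths are compared in Euclidean distance, and the number $m$ of simulations diverges with $\log m=o(n)$. The simulator is a uniformly elliptic multivariate diffusion with Lipschitz coefficients, bounded volatility and a compact parameter set. It may have latent factors and leverage.

The selected simulations minimise an explicit contrast. Whenever the simulator can produce one half of the spot covariance of the data, their spot covariance converges to exactly that. For smooth, fully observed models with independent priors on volatility and drift parameters and a unique minimiser of the contrast, we obtain the whole limiting posterior. Dividing each distance by the cube root of the integrated volatility of the simulated path removes the factor one half. It recovers the exact posterior in those fully observed models when they are correctly specified and the volatility parameter is identified. For a Gaussian random walk, we also give the bias at every exponential simulation budget.

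*Key words*: approximate Bayesian computation; diffusion; double asymptotics; nonparametric regression; small ball probability; stochastic volatility.

*JEL Classification*: C11, C14, C15, C22.

## 1 Introduction

Many econometric models are easy to simulate and have no tractable likelihood. Gao and Hong (2014) compute posterior means in such models by a kernel regression of simulated parameters on simulated data. Their theory keeps the dimension of the regressor fixed, and they leave the case of a large dimension open. That case matters, because the whole data set is in general the only regressor known to lose no information. One might expect a large dimension merely to slow convergence. We show that for diffusion data it changes the limit, and we determine the new limit.

Three strands of the literature bear on the question. The first is approximate Bayesian computation (ABC). Convergence in fixed dimension is studied by Blum (2010), Barber, Voss and Webster (2015), and Biau, Cérou and Guyader (2015). Whole trajectories are compared by Toni *et al* (2009) and, through signatures, by Dyer, Cannon and Schmon (2021). A positive bandwidth amounts to assuming measurement error (Wilkinson 2013). The resulting bias, and its removal by adding noise to the data, are studied by Fearnhead and Prangle (2012) and Dean *et al* (2014). In those settings the bias vanishes with the bandwidth.

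The second strand concerns averages over small balls in infinite dimensions. Preiss (1981) showed that they need not converge to the function being averaged, and Cérou and Guyader (2006) drew the consequence for nearest neighbour rules. Preiss, Riss and Tišer (2021) strengthen the counterexample. The preprint arXiv:2612.15441 obtains failure for Gaussian measures on a Hilbert space that violate a spectral condition. The offending functions in this literature are constructed for the purpose, so these results do not give the limit in a specified econometric model.

The third strand is the closest. Dereich (2003) and Dereich and Lifshits (2005) study Gaussian small balls with a random centre, and Dereich (2008) studies the coding of diffusions. It is also known in rate–distortion theory that the best random codebook is generally not drawn from the source (see Dembo and Kontoyiannis 2002). For Brownian motion with a constant scale, the factor one half below can be extracted from Gaussian calculations of this kind. They do not apply to state-dependent or latent volatility. For such nonlinear diffusions, the Onsager–Machlup theory (Takahashi and Watanabe 1981) treats tubes around smooth curves, and a data path is not smooth.

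Under the assumptions of Sections 2 and 3, this paper establishes the following.

a) It gives the exact exponential rate at which a multivariate diffusion, possibly with latent factors, falls near a typical path of another Itô process.

b) The kernel estimate of the integrated covariance converges to one half of the truth whenever half of the spot covariance is attainable. This holds for every vanishing bandwidth, including data-driven ones, and every subexponential budget.

c) In smooth, fully observed models, it identifies the limiting posterior of the drift. Over a long span, the favoured model for a reversible diffusion is the true process run at half speed, when the model contains it.

d) It gives a closed-form correction of the distance that has no tuning parameter.

e) For a Gaussian random walk, it shows that the uncorrected nearest neighbour estimate is consistent only with superexponentially many simulations.

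The proofs use the entropy and control method of Föllmer (1985) and Boué and Dupuis (1998). The control aims at an exponential average of the future of its target, as in linear-quadratic tracking (see Bank, Soner and Voß 2017). The main new steps are a sharp cost inequality that allows random volatility, and the convergence of stochastic line integrals along any nearly optimal control. The second is an analogue, at a rough centre, of the conditioning results of Friz, Lyons and Stroock (2006).

Section 2 introduces the estimator and treats the volatility. Section 3 treats the drift, and Section 4 exponential budgets. Section 5 concludes. All proofs are in Section 6.

## 2 Models and Estimation Methods

### 2.1 Examples and motivation

**Example 2.1** (Mean reversion): Let $dY_t=-\beta Y_t\,dt+\sqrt{\alpha}\,dW_t$, with both parameters unknown. A continuous record determines $\alpha$ exactly, and the likelihood of $\beta$ is Gaussian. A simulation method can therefore be checked against a known answer.

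**Example 2.2** (Stochastic volatility with leverage): Let
$$dY_t=\theta_1dt+\sigma(V_t)\,dW^1_t,\qquad dV_t=-\theta_2V_t\,dt+\theta_3\,dW^1_t+\theta_4\,dW^2_t .$$
Here $\theta_4>0$, and $\sigma$ is a Lipschitz increasing bijection from $\mathbb R$ onto a bounded interval $(\underline\sigma,\overline\sigma)$ with $\underline\sigma>0$. Only $Y$ is observed. The object of interest is the posterior mean of $\int_0^T\sigma^2(V_t)dt$.

### 2.2 Estimation based on simulated paths

The data are the values of an $\mathbb R^r$-valued process $X$ at $t_i=iT/n$, $1\le i\le n$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$ for the norm of $L^2[0,T]$, and $\|\phi\|_n^2=(T/n)\sum_i|\phi(t_i)|^2$. A continuous record is included as $n=\infty$, in which case $\|\cdot\|_n$ means $\|\cdot\|$.

The simulator draws $\theta$ from a prior $\pi$ on $\Theta$ and solves
$$d\xi_t=\mu_\theta(\xi_t)dt+\Sigma_\theta(\xi_t)dW_t,\qquad \xi=(Y,V)\in\mathbb R^r\times\mathbb R^q,\qquad \xi_0=(x_0,v_0).\tag{2.1}$$
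The component $V$ is latent, and $q=0$ is allowed. Let $b_\theta$ be the $Y$-component of $\mu_\theta$, and let $a_\theta$ be the $YY$-block of $\Sigma_\theta\Sigma_\theta^\top$. The simulated volatility and its integral are
$$S_t=a_\theta(\xi_t)^{1/2},\qquad \tau(S)=\int_0^T\operatorname{tr}S_t\,dt .$$
Fix $\gamma\in(-1,1)$, and let $\psi$ be a function of the simulated parameter and path. The estimate is computed in four steps.

- **Step 1**: Generate $m$ independent copies of $(\theta,\xi)$.
- **Step 2**: For each copy, compute $\rho=\|Y-X\|_n/\tau(S)^\gamma$.
- **Step 3**: Order the copies by increasing $\rho$, breaking ties at random. Let the subscript $(j)$ denote rank $j$.
- **Step 4**: With weights $w_1\ge\dots\ge w_m\ge0$ summing to one, report
$$\widehat g(\psi)=\sum_{j=1}^m w_j\psi_{(j)} .\tag{2.2}$$

The choice $\gamma=0$ and $w_j\propto K(\rho_{(j)}/h)$ is estimator (2.8) of Gao and Hong (2014), with a radial kernel and the whole series as regressor. Equal weights on the first $k$ copies give rejection ABC, or $k$-nearest neighbour regression. The corrected estimator takes $\gamma=1/3$.

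### 2.3 Asymptotic theory for the volatility

Throughout, $P$ and $\to_P$ refer to the simulations, with the data path held fixed.

**Assumption 2.1**: $X_t=x_0+\int_0^tB_sds+\int_0^tA_s^{1/2}dW^0_s$, where $W^0$ is a Brownian motion, $B$ and $A$ are continuous and adapted, and each $A_t$ is positive definite. The simulations are independent of $X$.

**Assumption 2.2**: (i) $\Theta$ is a compact metric space and $\pi$ has full support.

(ii) The vector $\mu_\theta(\xi)$ and the square matrix $\Sigma_\theta(\xi)$ are jointly continuous, and Lipschitz in $\xi$ uniformly in $\theta$. Also $|b_\theta(y,v)|\le C(1+|y|)$.

(iii) The eigenvalues of $\Sigma_\theta\Sigma_\theta^\top$ lie in $[c^2,c^{-2}]$ for some $0<c\le1/2$.

**Assumption 2.3**: (i) $m\to\infty$ and $(\log m)/n\to0$.

(ii) $\sum_{j>\eta m}w_j\to_P0$ for every $\eta>0$.

Assumption 2.1 does not require the data to come from the simulator. The weights in Assumption 2.3 may depend in any way on the data and the simulations. Part (ii) holds for nearest neighbours when $k/m\to0$. It also holds for the Gaussian kernel, and for nonincreasing kernels of bounded support, whenever $h\to_P0$ and the weights are defined. This is checked in Section 6.3.

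Define
$$J(S)=\int_0^T\Big(\tfrac12\operatorname{tr}S_t+\tfrac14\operatorname{tr}(S_t^{-1}A_t)\Big)dt,\qquad \Lambda(S)=\frac{J(S)}{\tau(S)^\gamma}.\tag{2.3}$$
The volatility paths that the simulator can produce along the data form the set
$$\mathcal S=\big\{t\mapsto a_\theta(X_t,v_t)^{1/2}:\ \theta\in\Theta,\ v\text{ continuous and starting at }v_0\big\}.$$
Put $\Lambda^*=\inf_{\mathcal S}\Lambda$, which is positive. Call a covariance path *attainable* if its square root lies in the $L^2$-closure of $\mathcal S$.

The next two theorems are proved in Sections 6.2 and 6.3.

**Theorem 2.1**: *Let Assumptions 2.1 and 2.2 hold. For almost every data path, as $h\to0$ and $nh^2\to\infty$,*
$$-h^2\log P(\rho\le h)\to\tfrac12(\Lambda^*)^2 .\tag{2.4}$$

**Theorem 2.2**: *Let Assumptions 2.1–2.3 hold, and put $\kappa=\frac{1+\gamma}{2(1-\gamma)}$. For almost every data path:*

*(i) $\sum_jw_j|\Lambda(S_{(j)})-\Lambda^*|\to_P0$.*

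*(ii) If $\kappa A$ is attainable, then $\sum_jw_j\|S_{(j)}^2-\kappa A\|\to_P0$. In particular,*
$$\widehat g\Big(\int_0^TS_t^2dt\Big)\to_P\kappa\int_0^TA_t\,dt .\tag{2.5}$$
*Here $\kappa=1/2$ for the usual distance ($\gamma=0$), and $\kappa=1$ exactly when $\gamma=1/3$.*

When the data come from the simulator, the exact posterior mean of the integrated covariance converges in mean square to $\int_0^TA_tdt$, because the realised covariance does. Thus (2.5) with $\gamma=0$ is an error of computation by a factor of two. The factor does not depend on the dimension, the drift, the prior or the leverage. In Example 2.2, attainability holds as soon as $\underline\sigma^2<\kappa A_t<\overline\sigma^2$ for all $t$.

The two terms of $J$ explain the result. To stay near the data, a simulation must suppress its own noise, which is costly when $S$ is large. It must also follow the oscillations of the data, which is costly when $S$ is small. The best compromise is $S^2=A/2$.

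## 3 Estimation of the Drift

The drift does not appear in (2.4), so its limit has to be found at a finer order.

**Assumption 3.1**: (i) $q=0$, $\theta=(\alpha,\beta)\in\Theta_1\times\Theta_2$ and $\pi=\pi_1\otimes\pi_2$. The matrix $\Sigma_\theta$ depends only on $\alpha$.

(ii) $a_\alpha(y)$ and $b_\theta(y)$ are infinitely differentiable in $y$, and each derivative is jointly continuous in $(\theta,y)$.

(iii) $w_1\to_P0$.

Part (iii) says that the number of simulations being averaged diverges. The drift is not required to be a gradient.

Write $f_\theta=a_\alpha^{-1}b_\theta$. Let $\alpha^*$ minimise $\alpha\mapsto\Lambda(a_\alpha(X)^{1/2})$. With $f=f_{(\alpha^*,\beta)}$, define
$$\ell^*(\beta)=\int_0^Tf(X_t)^\top dX_t-\frac12\int_0^T(f^\top a_{\alpha^*}f)(X_t)dt+\frac12\int_0^T\operatorname{tr}\big[\nabla f(X_t)\big(A_t-a_{\alpha^*}(X_t)\big)\big]dt,\tag{3.1}$$
and let $\pi^*(d\beta)\propto e^{\ell^*(\beta)}\pi_2(d\beta)$. Since $\alpha^*$ depends on the data, the Itô integral is taken in the version that is continuous in $f$; see Lemma 6.1(iii). The first two terms of (3.1) are the Girsanov log-likelihood at $\alpha^*$. The third is an extra term produced by the algorithm.

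The following results are proved in Section 6.4.

**Theorem 3.1**: *Let Assumptions 2.1–2.3 and 3.1 hold. For almost every data path for which $\alpha^*$ is unique, and every continuous $\psi$ on $\Theta$,*
$$\widehat g(\psi)\to_P\int\psi(\alpha^*,\beta)\,\pi^*(d\beta).\tag{3.2}$$

**Corollary 3.1**: *Let Assumptions 2.1–2.3 and 3.1 hold. Suppose that $X$ solves (2.1) at $(\alpha_0,\beta_0)$, with coefficients $a_0$ and $b_0$, and that distinct values of $\alpha$ give distinct paths $a_\alpha(X)$.*

*(i) If $\gamma=1/3$, or if $\Theta_1=\{\alpha_0\}$, the limit in (3.2) is the exact posterior mean given the continuous record.*

*(ii) If $\gamma=0$ and $a_{\alpha_1}=a_0/2$ for some $\alpha_1\in\Theta_1$, then $\alpha^*=\alpha_1$. Suppose also that $X$ is positive Harris recurrent, with a positive $C^1$ invariant density $p_0$ satisfying $\int(|y|^2+|\nabla\log p_0|^2)p_0<\infty$. Then, for each $\beta$, almost surely as $T\to\infty$,*
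$$\frac{\ell^*(\beta)}T\to\mathrm{const}-\int\big|a_0^{-1/2}(b_{(\alpha_1,\beta)}-b^*)\big|^2p_0,\qquad b^*=b_0-\frac{\operatorname{div}(a_0p_0)}{4p_0}.\tag{3.3}$$

A reversible diffusion has $b_0=\operatorname{div}(a_0p_0)/(2p_0)$, so that $b^*=b_0/2$. The favoured pair $(b_0/2,a_0/2)$ is then the true process run at half speed. It has the correct stationary distribution, so a check of the marginal distribution would not reveal the error.

In Example 2.1, $e^{\ell^*}$ is proportional to a normal density in $\beta$ with
$$\text{mean }\ \frac{\alpha^*T-X_T^2+x_0^2}{2\int_0^TX_t^2dt}\qquad\text{and variance }\ \frac{\alpha^*}{\int_0^TX_t^2dt}.$$
The exact likelihood has the same form with $\alpha_0$ in place of $\alpha^*$. If $\alpha_0/2\in\Theta_1$, the usual estimator has $\alpha^*=\alpha_0/2$. For $\beta_0>0$, the mean above then tends to $\beta_0/2$ as $T\to\infty$, which doubles the half-life of a shock.

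## 4 Estimation with Exponentially Many Simulations

For fixed $n$ the usual estimator converges to the posterior mean, so the bias must disappear when $m$ is large enough relative to $n$. For a Gaussian random walk the whole transition has a closed form. The proof is in Section 6.5.

**Theorem 4.1**: *Let $X=\sqrt{\theta_0}\,W^0$ and $Y=\sqrt\theta\,W$ be scalar, and let $\gamma=0$. Let the support of $\pi$ be a compact interval in $(0,\infty)$ containing $[\theta_0/2,\theta_0]$. Put equal weights on the $k$ nearest simulations, with $k$ non-random. Suppose that $n\to\infty$, $k/m\to0$ and $n^{-1}\log(m/k)\to R\in[0,\infty]$. Then, for almost every data path,*
$$\widehat g(\theta)\to_P\frac{1+\tanh^2R}{2}\,\theta_0 .\tag{4.1}$$

Hence the condition $\log m=o(n)$ in Theorem 2.2 cannot be relaxed to $\log m=O(n)$, and the estimate is consistent only when $R=\infty$. To indicate the scale, take $n=250$. The limit formula gives about $0.502\,\theta_0$ at $m/k=10^6$, and reaches $0.9\,\theta_0$ only near $m/k=10^{157}$.

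## 5 Conclusions and Discussions

For the diffusions considered here, regression on whole simulated paths has an explicit small-bandwidth limit. When half of the true covariance is attainable, that limit is not the posterior. Rescaling the distance by a cube root removes the error in the volatility, and it restores the full posterior under the conditions of Corollary 3.1.

Several questions remain open. We obtain no rates, and the corrected estimator should not be expected to converge quickly, since (2.4) puts the nearest simulations at a distance of order $(\log m)^{-1/2}$. The constants are specific to the Euclidean distance between levels. Jumps and unbounded or degenerate volatility are excluded, so the Heston and GARCH diffusions are covered only after truncation. Finally, with latent factors we identify the limiting volatility path, but not the limit of the parameters governing the latent dynamics.

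## 6 Appendix

### 6.1 Lemmas

Write $x$ for the data path. Constants $C$ may depend on $x$ and on the model. Paths are extended as constants outside $[0,T]$. Let $\phi^{(n)}$ equal $\phi(t_i)$ on $(t_{i-1},t_i]$, so that $\|\phi\|_n=\|\phi^{(n)}\|$. The *$\delta$-average* of $\phi$ is $t\mapsto\delta^{-1}\int_{t-\delta}^t\phi_sds$.

Let $\mathcal K$ be the convex set of symmetric $r\times r$ matrices with eigenvalues in $[c,c^{-1}]$. For a large parameter $\lambda$ and $S\in\mathcal K$, put
$$D_t^\pm(S)=\int_0^\infty Se^{-sS}(x_{t\pm s/\lambda}-x_t)\,ds,\qquad \omega_t=\int_{\mathbb R}e^{-c|s|/2}|x_{t+s/\lambda}-x_t|\,ds .$$
Both $D_t^\pm(S)$ and its derivative in $S$ are bounded by $C\omega_t$. For a path $\bar S$, the symbol $D^\pm(\bar S)$ means $t\mapsto D^\pm_t(\bar S_t)$.

Call a $\mathcal K$-valued path *slow* if its Lipschitz constant is at most $(2\sqrt r/c)\lambda^{3/4}$. The $\lambda^{-3/4}$-average of any $\mathcal K$-valued path is slow. If $\bar S$ is slow, then $x+D^\pm(\bar S)$ is absolutely continuous, and differentiation gives
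$$\frac d{dt}\big(x+D^\pm(\bar S)\big)=\pm\lambda\bar SD^\pm(\bar S)+O(\lambda^{3/4}\omega).\tag{6.1}$$

**Lemma 6.1**: *Under Assumption 2.1, almost every path $x$ has the following properties as $\lambda\to\infty$.*

*(i) $\sup_t\omega_t\le\lambda^{-1/2+o(1)}$ and $\|\omega\|=O(\lambda^{-1/2})$. Also $\|x-x^{(n)}\|=O(n^{-1/2})$.*

*(ii) For signs $i,k\in\{+,-\}$ and a continuous matrix function $H$,*
$$\lambda\int_0^TD^i(S)^\top HD^k(S')\,dt=1_{\{i=k\}}\int_0^T\!\!\int_0^\infty\operatorname{tr}\big(e^{-sS_t}H_te^{-sS'_t}A_t\big)ds\,dt+o(1).\tag{6.2}$$
*This holds uniformly over slow paths $S,S'$ and compact sets of $H$. Either path may instead be a fixed continuous $\mathcal K$-valued path.*

*(iii) The integrals $\int f(x)^\top dx$ and $\int f(x)^\top\circ dx$ have versions that are continuous in $f\in C^\infty(\mathbb R^r;\mathbb R^r)$. Let $\hat x=x+D^-(I)$. As $\lambda\to\infty$ through powers of two, $\int f(\hat x)^\top d\hat x\to\int f(x)^\top\circ dx$, uniformly over compact sets of $f$.*

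**Proof.** By localisation, we may suppose in the moment estimates that $A$ and $B$ are bounded. The path is Hölder continuous of every order below $1/2$, which gives the first bound in (i).

The quantity $n\|X-X^{(n)}\|^2$ is the average of the $n$ variables $n^2\int_{t_{i-1}}^{t_i}|X_t-X_{t_i}|^2dt$. These have bounded conditional means and bounded fourth moments. By Burkholder's inequality, their average exceeds the average of their conditional means by one with probability $O(n^{-2})$. The Borel–Cantelli lemma gives the last bound in (i).

Put $\Delta_t(s)=\sqrt\lambda(x_{t+s/\lambda}-x_t)$ and $\chi(s,s')=(|s|+|s'|-|s-s'|)/2$. We claim that
$$\sup_{|\phi|\le1,\ |\dot\phi|\le\lambda^{3/4}}\Big|\int_0^T\phi_t\big[\Delta_t(s)\Delta_t(s')^\top-\chi(s,s')A_t\big]dt\Big|\to0 .\tag{6.3}$$
First fix rational $s,s'$. The drift changes $\Delta$ by $O(\lambda^{-1/2})$, while $\sup_t|\Delta_t|\le\lambda^{o(1)}$, so we may omit the drift.

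Let $I_t(s)$ be the part of $[0,T]$ between $t$ and $t+s/\lambda$, and set
$$Z_t=\Delta_t(s)\Delta_t(s')^\top-\lambda\int_{I_t(s)\cap I_t(s')}A_{t'}\,dt' .$$
The subtracted term tends to $\chi(s,s')A_t$ in $L^1[0,T]$. With $L=|s|+|s'|$, the variable $Z_t$ is known at time $t+L/\lambda$ and has mean zero given the past at time $t-L/\lambda$. Its second moment is bounded. Hence $E|\int_IZ\,dt|^2\le C|I|/\lambda$ for every interval $I$.

Divide $[0,T]$ into intervals of length of order $\lambda^{-4/5}$, and replace $\phi$ by a constant on each. This gives
$$E\sup_\phi\Big|\int\phi Z\,dt\Big|\le C(\lambda^{-1/10}+\lambda^{-1/20}).$$
So (6.3) holds almost surely along $\lambda_k=k^{40}$. For $\lambda_k\le\lambda\le\lambda_{k+1}$, Hölder continuity shows that replacing $\lambda$ by $\lambda_{k+1}$ changes $\Delta$ uniformly by at most $\lambda^{-1/80+o(1)}$. Thus (6.3) holds for rational $s,s'$.

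The case $s=s'=1$ implies $\int_{\mathbb R}|x_{t+\delta}-x_t|^2dt\le C\delta$ for all $\delta>0$. This gives $\|\omega\|=O(\lambda^{-1/2})$ and $\|\Delta(s)-\Delta(s')\|^2\le C|s-s'|$. The latter bound extends (6.3) to all real $s,s'$.

For Lipschitz $H$, apply (6.3) to the entries of $S_te^{-sS_t}H_tS'_te^{-s'S'_t}$, and integrate over $s,s'>0$ by dominated convergence. The function $\chi$ equals $\min(|s|,|s'|)$ for arguments of the same sign and vanishes otherwise. Moreover,
$$\int_0^\infty\!\!\int_0^\infty\min(s,s')\,Se^{-sS}HS'e^{-s'S'}ds\,ds'=\int_0^\infty e^{-sS}He^{-sS'}ds .$$
This proves (6.2). The remaining cases of (ii) follow by uniform approximation, since $\lambda\|\omega\|^2$ is bounded.

For (iii), we regard the integral as a random distribution, as in Flandoli *et al* (2005). For $s>r/2+1$, the map $y\mapsto\delta_y$ is bounded and Lipschitz from $\mathbb R^r$ into the Sobolev space $H^{-s}$. The Hilbert-valued integral $\int\delta_{X_t}dX_t$ satisfies
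$$E\Big\|\int(\delta_{\hat X_t}-\delta_{X_t})dX_t\Big\|^2_{H^{-s}}\le CE\|\hat X-X\|^2\le C/\lambda,$$
because $\hat X$ is adapted. The difference therefore tends to zero almost surely along powers of two. Pairing with $f$, cut off outside a ball containing the path, gives the continuous version. Finally, $d\hat x/dt=-\lambda D^-(I)$, so integration by parts yields
$$\int f(\hat x)^\top d\hat x=\int f(\hat x)^\top dx+f(\hat x_T)^\top D^-_T(I)+\lambda\int D^-(I)^\top\nabla f(\hat x)D^-(I)\,dt .$$
By (i) and (ii), the middle term vanishes in the limit and the last tends to $\frac12\int\operatorname{tr}(\nabla f(x)A)dt$. ∎

From now on, $x$ is a fixed path with these properties. The next lemma describes a process steered towards $x+D^+$.

**Lemma 6.2**: *Let $\lambda\to\infty$ along a sequence. For each $\lambda$, on some filtered probability space, let $S,\tilde S,\bar S$ be adapted $\mathcal K$-valued processes with $\bar S$ slow. Suppose that $Y_0=x_0$ and*
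$$dY=(-\lambda\tilde S\varepsilon+\zeta)\,dt+dM,\qquad \varepsilon=Y-x-D^+(\bar S),$$
*where $M$ is a continuous martingale with $d[M]=S^2dt$, and $\|\zeta\|=o_P(\lambda^{1/2})$. Then:*

*(i) $\sup_t|Y_t-x_t|\to0$ in probability.*

*Suppose also that $S$, $\tilde S$ and $\bar S$ converge uniformly, in probability, to the same non-random continuous path $S^\circ$. Then, in probability:*

*(ii) $\lambda\|Y-x\|^2\to J(S^\circ)$ and $\lambda\|\varepsilon\|^2\to J(S^\circ)$.*

*(iii) $\int f(Y)^\top\circ dY-\int f(x)^\top\circ dx\to0$ for any random $f$ that is known at time zero and lies in a fixed compact subset of $C^\infty$.*

**Proof.** Write $D^\pm=D^\pm(\bar S)$ and define $U$ by
$$Y-x=U+\tfrac12(D^++D^-),\qquad\text{so that}\qquad\varepsilon=U+\tfrac12(D^--D^+).\tag{6.4}$$
By (6.1),
$$dU=\Big[-\lambda\tilde SU+\tfrac\lambda2(\tilde S-\bar S)(D^+-D^-)+\zeta+O(\lambda^{3/4}\omega)\Big]dt+dM .\tag{6.5}$$
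Let
$$Z_t=\int_0^te^{-\lambda(t-s)}dM_s=\int_0^\infty e^{-s}(M_t-M_{t-s/\lambda})ds .$$
Then $E\|Z\|^2\le C/\lambda$. Also $\sup|Z|\to0$ in probability, because the Hölder norms of $M$ of order $1/4$ are tight. The process $U-Z$ solves a linear ordinary differential equation with $\tilde S\ge cI$, so
$$|U_t|\le|Z_t|+Ce^{-c\lambda t}\omega_0+C\int_0^te^{-c\lambda(t-s)}\big(\lambda|Z_s|+\lambda\omega_s+|\zeta_s|\big)ds .$$
The Cauchy–Schwarz and Young inequalities give $\sup|U|=o_P(1)$ and $\|U\|=O_P(\lambda^{-1/2})$. This proves (i).

Under the additional hypothesis, (6.5) becomes $dU=(-\lambda S^\circ U+\zeta')dt+dM$ with $\|\zeta'\|=o_P(\lambda^{1/2})$. We may also replace $D^\pm$ by the non-random $D^\pm(S^\circ)$, at an $L^2$ error of $o_P(\lambda^{-1/2})$.

For a non-random $C^1$ matrix function $F$, Itô's formula for $U^\top FU$ gives
$$\lambda\int U^\top(S^\circ F+FS^\circ)U\,dt=\int\operatorname{tr}\big(F(S^\circ)^2\big)dt+o_P(1).$$
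This extends to continuous $F$ by approximation. Solving $S^\circ F+FS^\circ=H$, we obtain, for continuous $H$,
$$\lambda\int U^\top HU\,dt=\tfrac12\int\operatorname{tr}(HS^\circ)dt+o_P(1).\tag{6.6}$$

Next let $g$ be non-random with $|g|\le C\omega$. Let $\varphi$ solve $\dot\varphi=\lambda(S^\circ\varphi-g)$ with $\varphi_T=0$. Then $\|\varphi\|=O(\lambda^{-1/2})$ and $\sup|\varphi|\to0$. Since $d(\varphi^\top U)=(-\lambda g^\top U+\varphi^\top\zeta')dt+\varphi^\top dM$, we get
$$\lambda\int g^\top U\,dt=o_P(1).\tag{6.7}$$
Expanding the squares in (6.4) and using (6.2), (6.6) and (6.7) proves (ii).

For (iii), choose $\sigma\in[1,2)$ so that $\sigma\lambda$ is a power of two. Put $\hat D=D^-(\sigma I)$ and $\hat x=x+\hat D$. This is the approximation of Lemma 6.1(iii) with parameter $\sigma\lambda$, so it suffices to compare the integrals along $Y$ and $\hat x$.

Put $\Delta=Y-\hat x$ and $\Omega_{ij}=\partial_if_j-\partial_jf_i$. The Stratonovich chain rule for $F=\int_0^1f(\hat x+s\Delta)^\top\Delta\,ds$ gives
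$$\int f(Y)^\top\circ dY-\int f(\hat x)^\top d\hat x=F_T-F_0+\int_0^1\!\!\int_0^T\Delta^\top\Omega(\hat x+s\Delta)\circ\big((1-s)d\hat x+s\,dY\big)ds .$$
By (i), we may stop $Y$ on leaving a fixed ball. The boundary terms and the martingale part are $o_P(1)$. The Stratonovich correction is $O(\sup|\Delta|)$, because $\operatorname{tr}(\Omega S^2)=0$ for antisymmetric $\Omega$.

In the drift part, $\|\Delta\|=O_P(\lambda^{-1/2})$, and the drifts of $\hat x$ and $Y$ have $L^2$ norm $O_P(\lambda^{1/2})$. We may therefore evaluate $\Omega$ at $x_t$. Up to $o_P(1)$, what remains is
$$-\frac\lambda2\int\Big[U+\tfrac12(D^++D^-)-\hat D\Big]^\top\Omega\Big[\sigma\hat D+S^\circ U+\tfrac12S^\circ(D^--D^+)\Big]dt .$$
The function $\Omega(x)$ ranges over a compact set, so a finite net reduces the problem to non-random $\Omega$. The terms are then handled as follows.

- The term quadratic in $U$ vanishes in the limit by (6.6), since $\operatorname{tr}(\Omega(S^\circ)^2)=0$.
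- The terms linear in $U$ vanish by (6.7).
- The product of $D^++D^-$ with $D^--D^+$ vanishes by (6.2), as do the products of $D^+$ with $\hat D$.
- The term $\hat D^\top\Omega\hat D$ is identically zero.

The only term left is $\frac\lambda4\int\hat D^\top\Omega(\sigma I+S^\circ)D^-dt$. By (6.2) it equals, up to $o(1)$,
$$\frac14\int_0^T\!\!\int_0^\infty\operatorname{tr}\big(\Omega(\sigma I+S^\circ)e^{-s(\sigma I+S^\circ)}A\big)ds\,dt=\frac14\int_0^T\operatorname{tr}(\Omega A)\,dt=0 .\qquad∎$$

The last lemma shows that no other way of approaching the data is cheaper. We regard $P$ as the law of $W$, of $\theta$ and of a uniform tie-breaking variable, the last two being known at time zero.

We use the following form of Girsanov's theorem (Föllmer 1985; Léonard 2012). If the relative entropy $\mathrm{KL}(Q|P)$ is finite, there is a progressively measurable $\tilde u$ such that $W-\int\tilde u\,dt$ is a $Q$-Brownian motion and $E_Q\|\tilde u\|^2\le2\,\mathrm{KL}(Q|P)$.

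Let $\Sigma^Y$ consist of the first $r$ rows of $\Sigma_\theta(\xi)$, and put $u=S^{-1}\Sigma^Y\tilde u$. The rows of $S^{-1}\Sigma^Y$ are orthonormal. Hence, under $Q$,
$$dY=(b+Su)dt+dM,\qquad d[M]=S^2dt,\qquad E_Q\|u\|^2\le2\,\mathrm{KL}(Q|P).\tag{6.8}$$

**Lemma 6.3**: *Let Assumption 2.2 hold, and let $\lambda\to\infty$ with $\lambda/n\to0$. Suppose that $\mathrm{KL}(Q|P)=O(\lambda)$ and $E_Q\|Y-x\|_n^2=O(1/\lambda)$. Let $\bar S$ be the $\lambda^{-3/4}$-average of $S$, and let $\varepsilon=Y-x-D^+(\bar S)$. Then $E_Q\|Y-x\|^2=E_Q\|Y-x\|_n^2+o(1/\lambda)$, and*
$$2\,\mathrm{KL}(Q|P)+\lambda^2E_Q\|Y-x\|_n^2\ge2\lambda E_QJ(S)+\tfrac13E_Q\|u+\lambda\varepsilon\|^2-o(\lambda).\tag{6.9}$$

**Proof.** All expectations are under $Q$. Gronwall's inequality gives $E\sup|\xi|^2=O(\lambda)$. So the total drift of $\xi$ has expected squared $L^2$ norm $O(\lambda)$. It follows that
$$E\|\xi-\xi_{\cdot-\delta}\|^2\le C(\lambda\delta^2+\delta),\qquad E\|Y-Y^{(n)}\|^2\le C(\lambda n^{-2}+n^{-1})=o(1/\lambda).$$
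With Lemma 6.1(i), this proves the first assertion. It also gives
$$E\|S-\bar S\|^2=O(\lambda^{-1/2}),\qquad E\|\varepsilon\|^2=O(1/\lambda),\qquad E\|b\|^2=O(1).$$

Write $D=D^+(\bar S)$, and define
$$\Phi=\tfrac\lambda2\varepsilon^\top\bar S^{-1}\varepsilon,\qquad L=\lambda^{1/8},\qquad \chi=e^{-\Phi/L}.$$
Then $\chi|\varepsilon|\le C(L/\lambda)^{1/2}$ and $E\int(1-\chi)dt\le C/L$. Apply Itô's formula to $L(1-\chi)$, which lies in $[0,L]$. Its martingale part has a bounded integrand, so by (6.1) and (6.8),
$$E\int\chi\Big[\lambda\varepsilon^\top\bar S^{-1}(b+Su)-\lambda^2\varepsilon^\top D+\tfrac\lambda2\operatorname{tr}(\bar S^{-1}S^2)\Big]dt=O\big(L+\lambda^{3/4}+\lambda/L\big).$$
The three errors come from the end points, the time derivative of $\bar S$, and the quadratic variation of $\Phi$, respectively.

The term containing $b$ is $O(\lambda^{1/2})$. Replacing $\bar S^{-1}Su$ by $u$ costs at most
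$$C(L\lambda)^{1/2}E\int|S-\bar S||u|\,dt=O(\lambda^{13/16}).$$
Replacing $\chi\operatorname{tr}(\bar S^{-1}S^2)$ by $\operatorname{tr}S$ costs $O(\lambda/L+\lambda^{3/4})$. Therefore
$$-2E\int\chi\,\lambda\varepsilon^\top(u-\lambda D)\,dt=\lambda E\,\tau(S)+o(\lambda).\tag{6.10}$$

Since $Y-x=\varepsilon+D$, the quantity $|u|^2+\lambda^2|Y-x|^2$ equals
$$|u+\lambda\varepsilon|^2-2\lambda\varepsilon^\top(u-\lambda D)+\lambda^2|D|^2 .$$
It is also at least $\frac13|u+\lambda\varepsilon|^2-\lambda^2|D|^2$. Combining the two with weights $\chi$ and $1-\chi$ gives
$$|u|^2+\lambda^2|Y-x|^2\ge\tfrac13|u+\lambda\varepsilon|^2-2\chi\lambda\varepsilon^\top(u-\lambda D)+\lambda^2|D|^2-2(1-\chi)\lambda^2|D|^2 .$$
Integrate and take expectations. By Lemma 6.1(i), the last term has size at most $\lambda^{7/8+o(1)}$. Since (6.2) is uniform over slow paths, it applies to the random path $\bar S$, and
$$\lambda^2E\|D\|^2=\frac\lambda2E\int\operatorname{tr}(S^{-1}A)dt+o(\lambda).$$
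Together with (6.8) and (6.10), this proves (6.9). ∎

### 6.2 Proof of Theorem 2.1

*Lower bound on the probability.* Fix $S^\circ=a_{\theta^\circ}(x,v)^{1/2}\in\mathcal S$ and $\eta>0$. Put
$$\lambda=(1+\eta)J(S^\circ)\tau(S^\circ)^{-2\gamma}h^{-2},$$
so that $\lambda/n\to0$. Let $G_\theta=(\Sigma_\theta\Sigma_\theta^\top)_{VY}\,a_\theta^{-1}$. Since $\Sigma_\theta\Sigma_\theta^\top$ maps $(a_\theta^{-1}\nu,0)$ to $(\nu,G_\theta\nu)$,
$$|\Sigma_\theta^{-1}(\nu,G_\theta\nu)|^2=\nu^\top a_\theta^{-1}\nu,\qquad\nu\in\mathbb R^r.\tag{6.11}$$
Put $G^\circ=G_{\theta^\circ}(x,v)$. Let $\bar S$ be the $\lambda^{-3/4}$-average of $S^\circ$. Let $\bar G$ and $g$ be the $\lambda^{-1/4}$-averages of $G^\circ$ and $v-G^\circ x$.

Define a law $Q$ as follows. Draw $\theta$ from $\pi$ restricted to a ball around $\theta^\circ$, whose radius tends to zero so slowly that its mass is $e^{-o(\lambda)}$. In (2.1), keep the diffusion coefficient, and replace the drifts of $Y$ and $V$ by
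$$\nu=-\lambda\bar S\big(Y-x-D^+(\bar S)\big),\qquad \nu'=\bar G\nu+\dot{\bar G}Y+\dot g-\lambda^{1/4}N,\qquad N=V-\bar GY-g .$$
These drifts are affine in the state, so the equation has a unique solution. If $q=0$, the second component is absent.

We have $N_0=0$ and $dN=-\lambda^{1/4}N\,dt+dM'$, where the martingale $M'$ has bounded volatility. As for $Z$ in Lemma 6.2, $\sup|N|\to0$ in probability. Lemma 6.2(i) gives $Y\to x$ uniformly. Hence $V\to v$, $S\to S^\circ$ and $G_\theta(\xi)\to G^\circ$, all uniformly in $Q$-probability.

Lemma 6.2(ii) now applies. In particular $\|\nu\|=O_P(\lambda^{1/2})$, so $\|Y-Y^{(n)}\|=o_P(\lambda^{-1/2})$. Therefore $\lambda\rho^2\to J(S^\circ)\tau(S^\circ)^{-2\gamma}$, and $Q(\rho\le h)\to1$.

The change of drift $(\nu,\nu')-\mu_\theta(\xi)$ differs from $(\nu,G_\theta(\xi)\nu)$ by $o_P(\lambda^{1/2})$ in $L^2$. By (6.11) and Lemma 6.2(ii), its image under $\Sigma_\theta^{-1}$ has squared norm $\lambda J(S^\circ)+o_P(\lambda)$. Girsanov's formula gives $\log(dQ/dP)=\lambda J(S^\circ)/2+o_P(\lambda)$ under $Q$. Thus
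$$\limsup\,-h^2\log P(\rho\le h)\le\tfrac12(1+\eta)\Lambda(S^\circ)^2 .$$
Let $\eta\to0$ and take the infimum over $S^\circ$.

*Upper bound on the probability.* Consider events $F\subset\{\rho\le h\}$ such that $-h^2\log P(F)$ is bounded and $\tau(S)$ converges, uniformly on $F$, to a constant $\tau_0$. Let $Q=P(\cdot\,|F)$, so that $\mathrm{KL}(Q|P)=-\log P(F)$. Apply Lemma 6.3 with $\lambda=\Lambda^*\tau_0^{-\gamma}h^{-2}$ and multiply by $h^2$. This gives
$$-2h^2\log P(F)\ge(\Lambda^*)^2+2\Lambda^*E_Q\big[\Lambda(S)-\Lambda^*\big]+\tfrac13h^2E_Q\|u+\lambda\varepsilon\|^2-o(1).\tag{6.12}$$
The path $a_\theta(x,V)^{1/2}$ belongs to $\mathcal S$, and $\Lambda$ is $L^2$-Lipschitz on $\mathcal K$-valued paths. Hence
$$\Lambda(S)\ge\Lambda^*-C\|Y-x\|,\qquad E_Q\|Y-x\|\to0 .\tag{6.13}$$
It follows that $\liminf-2h^2\log P(F)\ge(\Lambda^*)^2$.

Divide the range of $\tau$ into $\lceil1/h\rceil$ equal intervals. Let $F$ be the most probable of the corresponding pieces of $\{\rho\le h\}$. This changes the log-probability by $o(h^{-2})$, and the lower bound shows that $-h^2\log P(F)$ is bounded. Every subsequence has a further subsequence along which the chosen interval converges to a point. This proves (2.4). ∎

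We record a further consequence of (6.12) and (6.13). If such events satisfy $-2h^2\log P(F)\to(\Lambda^*)^2$, then in $Q$-probability
$$\|Y-x\|\to0,\qquad\Lambda(S)\to\Lambda^*,\qquad\lambda^{-1/2}\|u+\lambda\varepsilon\|\to0 .\tag{6.14}$$

### 6.3 Proof of Theorem 2.2

Let $\Upsilon$ be the probability integral transform of $\rho$, randomised at atoms by the tie-breaking variable. It is uniform on $[0,1]$, and the simulations are ranked by it. Call an event $\mathcal B$ concerning one simulation *rare* if, for some $\delta>0$ and all $n$,
$$P(\mathcal B,\ \Upsilon\le p)\le p^{1+\delta}\qquad\text{whenever }e^{-\delta n}<p\le\delta .\tag{6.15}$$

*Step 1: events that are not rare.* If $\mathcal B$ is not rare, there is a sequence $(n,p)$ with
$$p\to0,\qquad n^{-1}\log(1/p)\to0,\qquad P(\mathcal B,\Upsilon\le p)=p^{1+o(1)}.$$
By Theorem 2.1, we can choose $h$ with $2h^2\log(1/p)\to(\Lambda^*)^2$ and $P(\rho\le h)>p$. Then $nh^2\to\infty$ and $\{\Upsilon\le p\}\subset\{\rho\le h\}$. Divide the range of $\tau$ as before and pass to a subsequence. We obtain events
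$$F=\mathcal B\cap\{\Upsilon\le p\}\cap\{\tau(S)\in I\}\tag{6.16}$$
for which (6.14) holds under $Q=P(\cdot\,|F)$. Since $Q(\mathcal B)=1$, this is impossible for $\mathcal B=\{|\Lambda(S)-\Lambda^*|>\eta\}$. That event is therefore rare for every $\eta>0$.

*Step 2: rare events receive vanishing weight.* Write the uniform order statistics as normalised sums of exponential variables. The strong law then gives $\max_km\Upsilon_{(k)}/k=O_P(1)$.

Suppose that this maximum is at most $L$, where $L\ge1$. For $2^i\le k<2^{i+1}$, the proportion of the first $k$ simulations that lie in $\mathcal B$ is at most
$$2^{-i}\,\#\{j:\text{ simulation }j\text{ lies in }\mathcal B,\ \Upsilon_j\le L2^{i+1}/m\}.$$
Let $2L\eta\le\delta$ and $2^i\le\eta m$. By (6.15) and Assumption 2.3(i), this variable eventually has mean at most $2L(L2^{i+1}/m)^\delta$. These means sum to at most $C_{L,\delta}\,\eta^\delta$.

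The weights are nonincreasing. By summation by parts, the total weight of $\mathcal B$ among ranks $j\le\eta m$ is at most the largest of these proportions. The remaining ranks have vanishing weight by Assumption 2.3(ii). Letting $\eta\to0$ and then $L\to\infty$ shows that the total weight of $\mathcal B$ tends to zero in probability. Since $\Lambda$ is bounded, part (i) follows.

*Step 3: the minimiser.* Put $s_0=\tau(A^{1/2})$ and $z=\tau(S)/s_0$. Expanding the square shows that
$$\Lambda(S)=s_0^{1-\gamma}\Big(\frac{z^{1-\gamma}}2+\frac{z^{-1-\gamma}}4\Big)+\frac{\|S^{-1/2}(S-zA^{1/2})\|^2}{4z^2(zs_0)^\gamma}.\tag{6.17}$$
The first term has its unique minimum at $z^2=\kappa$. If $\kappa A$ is attainable, $\Lambda^*$ equals that minimum. As $z$ stays in a compact subset of $(0,\infty)$, the convergence $\Lambda(S)\to\Lambda^*$ forces $z^2\to\kappa$ and $\|S-zA^{1/2}\|\to0$. So (ii) follows from (i). ∎

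*Kernel weights.* Fix $\eta>0$. By Theorem 2.1, there are $h_0,p_1>0$ such that $P(\rho\le2h_0)<\eta/2$ and $P(\rho\le h_0)>2p_1$ for all large $n$. With probability tending to one, all ranks above $\eta m$ have $\rho>2h_0$, and at least $p_1m$ simulations have $\rho\le h_0$. For the Gaussian kernel, the weight of those high ranks is then at most $K(2h_0/h)/(p_1K(h_0/h))\to_P0$. For a kernel of bounded support it is zero once $h$ is small. This verifies Assumption 2.3(ii).

### 6.4 Proofs of Theorem 3.1 and Corollary 3.1

For one simulation and $\beta'\in\Theta_2$, put
$$\ell(\beta')=\int f_{(\alpha,\beta')}(Y)^\top dY-\frac12\int\big(f_{(\alpha,\beta')}^\top a_\alpha f_{(\alpha,\beta')}\big)(Y)\,dt ,$$
again using the continuous version of the integral. By Girsanov's theorem, the conditional law of $\beta$ given $(\alpha,Y)$ is $\Pi(d\beta')\propto e^{\ell(\beta')}\pi_2(d\beta')$. We claim that, for every $\eta>0$, the event
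$$\mathcal B=\{\operatorname{dist}(\alpha,\alpha^*)+\|\Pi-\pi^*\|_{TV}>\eta\}$$
is rare.

Suppose not, and take $F$ and $Q$ from (6.16). The event $F$ depends only on $\alpha$, $Y$ and the tie-breaking variable. So $\Pi$ is also the conditional law of $\beta$ given $(\alpha,Y)$ under $Q$. By (6.14), compactness and the uniqueness of $\alpha^*$, we have $\alpha\to\alpha^*$ in $Q$-probability.

By (6.8), the drift of $Y$ under $Q$ is $-\lambda S\varepsilon+\zeta$, where $\zeta=b+S(u+\lambda\varepsilon)$. By (6.14), $\|\zeta\|=o_P(\lambda^{1/2})$. Lemma 6.2(i) gives $Y\to x$ uniformly. Hence $S$ and $\bar S$ converge uniformly to $a_{\alpha^*}(x)^{1/2}$, and Lemma 6.2(iii) applies.

Now convert the two Stratonovich integrals in that lemma to Itô form. The correction along $Y$ involves $a_\alpha(Y)$, while the correction along $x$ involves $A$. Their difference produces the last term of (3.1). Thus $\ell(\beta')-\ell^*(\beta')\to0$ in $Q$-probability, both for each fixed $\beta'$ and for $\beta'=\beta$.

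For $\eta'>0$, let $\mathcal G=\{\beta':|\ell(\beta')-\ell^*(\beta')|\le\eta'\}$. The first convergence gives $\pi_2(\mathcal G)\to1$, and hence $\pi^*(\mathcal G)\to1$ because $\ell^*$ is bounded. The second gives $\Pi(\mathcal G)\to1$. The laws $\Pi$ and $\pi^*$, conditioned on $\mathcal G$, have a density ratio between $e^{-2\eta'}$ and $e^{2\eta'}$. So $\|\Pi-\pi^*\|_{TV}\to0$ in $Q$-probability. This contradicts $Q(\mathcal B)=1$ and proves the claim.

Step 2 of Section 6.3 now shows that $\sum_jw_j\int\psi(\alpha_{(j)},\beta')\Pi_{(j)}(d\beta')$ converges to the right side of (3.2). It remains to treat the differences
$$e_j=\psi(\theta_{(j)})-\int\psi(\alpha_{(j)},\beta')\Pi_{(j)}(d\beta').$$
Given all the $(\alpha_j,Y_j)$ and the tie-breaking variables, they are independent, centred and bounded. Let $\bar e_k$ be the mean of the first $k$. Summation by parts gives, for any $k_0$,
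$$\Big|\sum_jw_je_j\Big|\le Ck_0w_1+\max_{k\ge k_0}|\bar e_k| .$$
The first term vanishes by Assumption 3.1(iii). By Hoeffding's inequality and a union bound, the second is small in probability for large $k_0$, uniformly in $m$. This proves Theorem 3.1. ∎

For Corollary 3.1(i), we have $\alpha^*=\alpha_0$, either trivially or by (6.17) with $\kappa=1$. The last term of (3.1) then vanishes. The continuous record determines $\alpha_0$ through its quadratic variation, so $\delta_{\alpha_0}\otimes\pi^*$ is the exact posterior.

For part (ii), (6.17) gives $\alpha^*=\alpha_1$. Put $f=2a_0^{-1}b_{(\alpha_1,\beta)}$. Both $f$ and $\nabla f$ have at most linear growth. The ergodic theorem and the martingale strong law give
$$\frac{\ell^*(\beta)}T\to\int\Big(f^\top b_0-\tfrac14f^\top a_0f+\tfrac14\operatorname{tr}(\nabla f\,a_0)\Big)p_0 .$$
The vector field $p_0a_0f$ and its divergence are integrable, so that divergence integrates to zero. The limit therefore equals $\int(f^\top b^*-\frac14f^\top a_0f)p_0$. Completing the square gives (3.3). ∎

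### 6.5 Proof of Theorem 4.1

Given $\Upsilon_{(k+1)}=p$, the $k$ nearest simulations, in random order, are independent draws from $P(\cdot\,|\Upsilon\le p)$. Also $\log\Upsilon_{(k+1)}=\log(k/m)+O_P(1)$. It therefore suffices to show that this conditional law concentrates $\theta$ at the stated value whenever $p\to0$ and $n^{-1}\log(1/p)\to R$. For $R=0$, this follows from Steps 1 and 3 of Section 6.3.

Let $0<R<\infty$. Rescale so that $\theta_0=1$ and the time step is one, and put $Z=\sum_{i\le n}(Y_i-X_i)^2$. The matrix $(\min(i,j))_{i,j\le n}$ has determinant one, and its inverse has eigenvalues $l_i=2-2\cos\frac{(2i-1)\pi}{2n+1}$. Let $z_1,\dots,z_n$ be the standardised coordinates of the data in its eigenbasis. They are independent standard normal variables. For $t>0$,
$$-\frac2n\log E\big[e^{-tZ/2}\,\big|\,\theta\big]=\frac1n\sum_{i=1}^n\Big(\log(l_i+t\theta)+\frac{tz_i^2}{l_i+t\theta}\Big).$$
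Write $t\theta=2\cosh s-2$ with $s>0$. The averages of $\log(2\cosh s-2\cos y)$ and $(2\cosh s-2\cos y)^{-1}$ over $y\in[0,\pi]$ are $s$ and $1/(2\sinh s)$. A fourth moment bound, the Borel–Cantelli lemma and equicontinuity show that the display converges almost surely, locally uniformly in $(t,\theta)$, to
$$G(t,\theta)=s+\theta^{-1}\tanh(s/2).$$

Put $d_R=1/(2\sinh2R)$ and $\theta_R=1-1/(2\cosh^2R)=(1+\tanh^2R)/2$. Then
$$G-td_R=s+\frac1\theta\Big(\tanh\frac s2-\frac{\cosh s-1}{\sinh2R}\Big).$$
At $s=2R$ this equals $2R$ for every $\theta$, and its derivative in $s$ is $1-\theta_R/\theta$. Fix $\eta>0$. For $|\theta-\theta_R|\ge\eta$, moving $s$ slightly makes the expression exceed $2R$ by a fixed amount. Chernoff's bound then gives $\delta,\delta'>0$ such that, for large $n$,
$$P\big(Z\le n(d_R+\delta'),\ |\theta-\theta_R|\ge\eta\big)\le e^{-n(R+\delta)}.\tag{6.18}$$

For a lower bound, let $t_R$ correspond to $s=2R$ and $\theta=\theta_R$, so that $\partial_tG(t_R,\theta_R)=d_R$. Let $\theta\to\theta_R$, and tilt the law of $Y$ by $e^{-t_RZ/2}$. Since $G$ is differentiable, Chernoff's bound shows that $Z/n\to d_R$ in probability under the tilted law. Undo the tilt and integrate over a slowly shrinking neighbourhood of $\theta_R$. This gives
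$$P(Z\le nd)\ge e^{-n(R+o(1))}\qquad\text{for every }d>d_R .\tag{6.19}$$
Apply (6.19) with $R'<R$ so close to $R$ that $d_{R'}<d_R+\delta'$. Then $P(Z\le n(d_R+\delta'))>p$ eventually, so $\{\Upsilon\le p\}\subset\{Z\le n(d_R+\delta')\}$. Dividing (6.18) by $p$ proves concentration at $\theta_R$.

Finally, let $R=\infty$. Applying (6.19) with arbitrarily large finite rates shows that $Z/n\to0$ uniformly on $\{\Upsilon\le p\}$. Hence $n^{-1}\sum_i(Y_i-Y_{i-1})^2\to1$ uniformly on that event. Given $Y_1,\dots,Y_n$, the event is independent of $\theta$, and the law of $\theta$ is proportional to
$$\exp\Big\{-\frac n2\Big(\log\theta+\frac{1+o(1)}\theta\Big)\Big\}\pi(d\theta).$$
This law concentrates at one. ∎
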